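# Wrapped kernel density estimators and conjugate points

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the circle, wrapping and truncating the normal kernel give density estimators with asymptotically equivalent mean integrated squared errors (MISE). We determine the compact Riemannian manifolds on which this remains true for bounded, nonuniform densities. They are exactly the manifolds without conjugate points. On any other, the wrapped estimator has infinite MISE for every sample size, bandwidth and bounded positive density. On surfaces, the same dichotomy holds for every positive nonincreasing radial kernel with finite variance, thanks to a polynomial bound for a weighted sum over all the geodesics joining two points. For the normal kernel, we also prove that the equivalence survives in $L^p$ on every compact manifold of dimension $d\ge2$ when $p<d/(d-1)$, and that this range is optimal. On an irreducible symmetric space of compact type and rank $\nu$, the critical exponent is $d/(d-\nu)$. The Cauchy kernel is treated separately.

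KEYWORDS: Directional data; Density estimation; Mean integrated squared error; Wrapped distributions; Conjugate points.

AMS 2020 SUBJECT CLASSIFICATIONS: 62G07, 62H11, 62R30, 53C22

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with a bounded density $f$ on a smooth, compact and connected Riemannian manifold $M$ without boundary, of dimension $d\ge2$. Densities refer to the volume measure $dx$. Throughout, a *kernel* is a nonincreasing function $K:[0,\infty)\to(0,\infty)$ with $\int_{\mathbb R^d}K(|u|)du=1$. The wrapped kernel estimator with bandwidth $h>0$ is

$$\hat f_{\rm WK}(y)=\frac1n\sum_{i=1}^nW_h(X_i,y),\tag{1}$$

where $W_h(x,\cdot)$ is the density of the image of $h^{-d}K(|v|/h)dv$ under the exponential map $\exp_x:T_xM\to M$.

To make this explicit, let $S_xM$ be the unit sphere of $T_xM$, with surface measure $d\theta$, and put

$$\gamma_\theta(t)=\exp_x(t\theta),\qquad J(\theta,t)=t^{d-1}|\det d_{t\theta}\exp_x|.$$

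The point $\gamma_\theta(t)$, $t>0$, is *conjugate* to $x$ if $J(\theta,t)=0$. Such values of $t$ are isolated (see Lemma 1), so the area formula gives

$$W_h(x,y)=\sum_{\gamma_\theta(t)=y}\frac{w_h(t)}{J(\theta,t)},\qquad w_h(t)=h^{-d}K(t/h)\,t^{d-1}.\tag{2}$$

Sums of this kind always run over the pairs $(\theta,t)\in S_xM\times(0,\infty)$ with $J(\theta,t)>0$.

Now fix $r>0$ smaller than the injectivity radius of $M$. Keeping only the term with $t<r$ in (2), and renormalising, we get the truncated, or Parzen–Rosenblatt type, estimator $\hat f_{\rm PR}$. This is the construction of Pelletier (2005), studied further by Henry and Rodriguez (2009), applied to a truncated kernel. See Bae and Polonik (2026) for recent work on kernel smoothing on manifolds.

On the circle, where one can take $r=\pi$, these two estimators are compared in Tenreiro (2026), which builds on Tenreiro (2022). They are shown there to be MISE-equivalent, for twice differentiable densities, for a class of kernels with finite variance that includes the normal kernel. For the Cauchy kernel, truncation is shown to be better than wrapping. The analysis rests on the fact that wrapping samples the Fourier transform of the kernel at the integers, which is not available on a curved space. Wrapped distributions are nevertheless used on such spaces, and formulas of type (2) appear in Falorsi et al. (2019) for Lie groups and in Chevallier et al. (2022) for symmetric spaces.

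Our aim is to identify the property of the circle that is responsible for the equivalence. We prove that it is the absence of conjugate points, for the normal kernel in every dimension and for all kernels with finite variance on surfaces. We also find the optimal range of $L^p$ errors for which the normal kernel gives equivalence on all manifolds of a given dimension. We are not aware of earlier results of either kind.

The negative half of the characterisation has a known counterpart in optics, where the squared intensity of a family of rays fails to be integrable at a caustic (see Berry, 1977). For analytic maps, the local integrability of image measures is studied by Glazer, Hendel, and Sodin (2022). The main difficulty here is global. Geodesics of every length contribute to (2), their number may grow exponentially, and a kernel with finite variance may decay only polynomially.

Section 2 gives a general equivalence criterion and the geometric estimates needed to apply it. The MISE is studied in Section 3, other integrated errors in Section 4, and the Cauchy kernel in Section 5. Section 6 contains the conclusions and Section 7 the proofs.

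## 2 A general equivalence criterion

For $1\le p<\infty$ we write

$$\mathcal E_p(f;\hat f,n)=\mathrm E\int_M|\hat f(y)-f(y)|^pdy,$$

so that $\mathcal E_2$ is the MISE. We say that $\hat f_{\rm WK}$ and $\hat f_{\rm PR}$ are *$L^p$-equivalent* if, for every bounded nonuniform density $f$, both risks are finite for all $n$ and $h$, and

$$\lim_{h\to0}\ \sup_{n\ge1}\left|\frac{\mathcal E_p(f;\hat f_{\rm WK},n)}{\mathcal E_p(f;\hat f_{\rm PR},n)}-1\right|=0.\tag{3}$$

This involves no smoothness of $f$ and no relation between $h$ and $n$. Let

$$m_s(K)=\int_{\mathbb R^d}|u|^sK(|u|)du,\qquad\kappa(K)=\int_{\mathbb R^d}K(|u|)^2du.$$

We call $K$ *light-tailed* if $\int e^{a|u|}K(|u|)du<\infty$ for all $a>0$. The normal kernel $K(u)=\pi^{-d/2}e^{-u^2}$ is light-tailed.

The geometry enters through the sums

$$G_R(x,y)=\sum_{\gamma_\theta(t)=y,\ Rr\le t<(R+1)r}\frac1{J(\theta,t)},\qquad R=1,2,\dots$$

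Norms of functions of two variables are taken on $M\times M$. We denote by $\Delta$ the Laplace–Beltrami operator and by $H^2(M)$ the Sobolev space of order two.

**Theorem 1.** *Let $1\le p<\infty$, and assume that one of the following conditions holds for some constant $C$:*

*(A) $\|G_R\|_p\le e^{CR}$ for all $R$, and $K$ is light-tailed;*

*(B) for some $s\ge0$, $\|G_R\|_p\le CR^s$ for all $R$, and $m_s(K)<\infty$.*

*Then $\mathcal E_p(f;\hat f_{\rm WK},n)$ is finite for every bounded $f$ and all $n,h$. If also $m_2(K)<\infty$, the two estimators are $L^p$-equivalent. If, in addition, $p=2$ and $f\in H^2(M)$ is bounded, both estimators satisfy, as $h\to0$,*

$$\mathrm{MISE}(f;\hat f,n)=\frac{\kappa(K)}{nh^d}+\frac{h^4m_2(K)^2}{4d^2}\|\Delta f\|_2^2+o\Big(\frac1{nh^d}+h^4\Big).\tag{4}$$

Most of our work goes into the next result. Let $\mathcal C$ be the set of points $x\in M$ that have at least one conjugate point.

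**Theorem 2.** *The following bounds hold for all $R\ge1$, with $C$ depending only on $M$, $r$ and $p$.*

*(a) If $1\le p<d/(d-1)$, then $\sup_x\|G_R(x,\cdot)\|_p\le e^{CR}$. If $x\notin\mathcal C$, then $\sup_yG_R(x,y)\le e^{CR}$.*

*(b) If $d=2$, then $\|G_R\|_p\le C\sqrt R$ for $1\le p<2$. This also holds for $p=2$ when $\mathcal C$ is empty.*

*(c) If the sectional curvature is everywhere negative, or identically zero, then $G_R\le C$. If it is nonpositive and $d\ge3$, then $\|G_R\|_2\le CR^{d-2}$.*

*(d) If $M$ is an irreducible symmetric space of compact type and rank $\nu$, then $\|G_R\|_p\le C$ for $1\le p<d/(d-\nu)$.*

Part (b) needs no assumption on the curvature or on the ergodic properties of the geodesic flow. It comes from a Hilbert–Schmidt inequality (Lemma 3), which says that, at any given resolution, the endpoints of long geodesics are no more concentrated in $L^2$ than those of short ones.

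## 3 The MISE of $\hat f_{\rm WK}$

We begin with a statement about individual samples.

**Theorem 3.** *The set $\mathcal C$ is open. For any kernel, bandwidth and bounded density $f$, if some observation belongs to $\mathcal C$, then $\int_M(\hat f_{\rm WK}-f)^2=\infty$. If $K$ is light-tailed and no observation belongs to $\mathcal C$, then $\hat f_{\rm WK}$ is bounded.*

Together with the results of Section 2, it leads to our main theorem.

**Theorem 4.** *Assume that $K$ is light-tailed, or that $d=2$ and $m_2(K)<\infty$. The following statements are equivalent:*

*(i) $M$ has no conjugate points;*

*(ii) $\mathrm{MISE}(f;\hat f_{\rm WK},n)$ is finite for some $n$, some $h$, and some bounded density $f$ that is positive almost everywhere;*

*(iii) $\hat f_{\rm WK}$ and $\hat f_{\rm PR}$ are $L^2$-equivalent.*

*When they hold, (4) is valid for every bounded density in $H^2(M)$.*

*In any dimension, (iii) and (4) also hold if the curvature is negative or identically zero and $m_2(K)<\infty$, or if the curvature is nonpositive and $m_{\max(2,d-2)}(K)<\infty$.*

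Two classical facts show the reach of these results. First, if $x\notin\mathcal C$, then $\exp_x$ is a covering map (do Carmo, 1992, Chapter 7). Hence $\mathcal C=M$ unless the universal cover of $M$ is diffeomorphic to $\mathbb R^d$. On spheres, projective spaces, rotation groups, Grassmann manifolds and Kendall's spaces of planar shapes, of dimension at least two, the integrated squared error of $\hat f_{\rm WK}$ is therefore infinite for *every* sample. No change of Riemannian metric can prevent this.

Second, a Riemannian torus without conjugate points is flat (Hopf, 1948; Burago and Ivanov, 1994). Thus the wrapped normal estimator of a bounded positive density on a torus has finite MISE if and only if the metric is flat.

## 4 Integrated errors of order $p$

In the presence of conjugate points, the equivalence is recovered under a weaker loss.

**Theorem 5.** *(a) Assume that $K$ is light-tailed, or that $d=2$ and $m_2(K)<\infty$. On every $M$, the two estimators are $L^p$-equivalent for $1\le p<d/(d-1)$. If $K$ is light-tailed and $M$ has no conjugate points, they are $L^p$-equivalent for all $1\le p<\infty$.*

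*(b) Let $M$ be an irreducible symmetric space of compact type and rank $\nu$, let $K$ be any kernel, and let $f$ be bounded. For all $n$ and $h$,*

$$\mathcal E_p(f;\hat f_{\rm WK},n)<\infty\quad\text{if and only if}\quad p<\frac d{d-\nu}.$$

*In this range the two estimators are $L^p$-equivalent whenever $m_2(K)<\infty$.*

Since the sphere has rank one, the first range in (a) cannot be enlarged. For the normal kernel there is thus a gap. The set of exponents for which the risk is finite at all bounded densities is either $[1,\infty)$, or an interval that contains $[1,d/(d-1))$ and is contained in $[1,2)$. Table 1 gives some critical exponents.

| $M$ | $S^d$, $\mathbb{RP}^d$ | $SO(3)$ | $\mathbb{CP}^k$ | $SU(k)$ |
|---|---|---|---|---|
| $d/(d-\nu)$ | $d/(d-1)$ | $3/2$ | $2k/(2k-1)$ | $1+1/k$ |

Table 1: *Smallest $p$ for which $\mathcal E_p(f;\hat f_{\rm WK},n)$ is infinite, for the standard metrics.*

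## 5 The Cauchy kernel case

The Cauchy kernel $K(u)=c_d(1+u^2)^{-(d+1)/2}$ has $m_s(K)<\infty$ only for $s<1$. This is still enough for the bound in Theorem 2(b). Let $b_d$ be $c_d$ times the area of the unit sphere of $\mathbb R^d$, so that $b_2=1$. Let $A_tf(x)$ be the mean of $f(\gamma_\theta(t))$ over $\theta\in S_xM$, and define

$$\mathcal L_af=b_d\int_0^a\frac{f-A_tf}{t^2}\,dt,\qquad0<a\le\infty.$$

**Theorem 6.** *Let $K$ be the Cauchy kernel. Assume that $M$ is a surface without conjugate points, or has negative or identically zero curvature. Then $\hat f_{\rm WK}$ has finite MISE at every bounded density. If $f\in H^2(M)$ is bounded and $h\to0$, then*

$$\mathrm{MISE}(f;\hat f,n)=\frac{\kappa(K)}{nh^d}+h^2\|\mathcal L_af\|_2^2+o\Big(\frac1{nh^d}+h^2\Big),$$

*with $a=\infty$ for $\hat f_{\rm WK}$ and $a=r$ for $\hat f_{\rm PR}$. If, moreover, the curvature is constant and $f$ is nonuniform, then $0<\|\mathcal L_rf\|_2<\|\mathcal L_\infty f\|_2$.*

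The advantage of truncation found by Tenreiro (2026) on the circle therefore persists on all compact flat and hyperbolic manifolds. On surfaces, Theorems 3 and 6 show that statements (i) and (ii) of Theorem 4 are also equivalent for the Cauchy kernel.

## 6 Conclusions

For the normal kernel, wrapping and truncation are MISE-equivalent exactly when the sample space has no conjugate points. On surfaces this holds for all kernels with finite variance. When the equivalence fails, the cause is a small mass that is focused by the geodesics. This mass is asymptotically negligible in $L^p$ for $p<d/(d-1)$, but it makes the MISE infinite at every bandwidth for bounded positive densities, so that no MISE-optimal bandwidth can be defined.

One case is not settled here. For $d\ge3$ and a general manifold without conjugate points, we do not know whether $m_2(K)<\infty$ alone implies $L^2$-equivalence.

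## 7 Proofs

Rescaling the metric and the bandwidth, we assume that $r=1$. The injectivity radius is then larger than one. Positive constants $c,C$ may change from line to line. The geodesic flow $\phi_t$ on the unit tangent bundle $SM$ preserves the Liouville measure $d\mu=d\theta\,dx$, and so does $\theta\mapsto-\theta$. Consequently $A_t$ is a self-adjoint contraction of $L^2(M)$.

**Proof of Theorem 1:** Split (2) as $W_h=N_h+T_h$, according to whether $t<1$ or $t\ge1$. The mass of $T_h(x,\cdot)$ is $\tau_h=\int_{|u|\ge1/h}K(|u|)du$, and

$$\hat f_{\rm WK}=(1-\tau_h)\hat f_{\rm PR}+\frac1n\sum_{i=1}^nT_h(X_i,\cdot).\tag{5}$$

The function $N_h$ is bounded, since $|\det d_v\exp_x|$ is bounded below for $|v|\le1$.

As $K$ is nonincreasing, $w_h(t)\le C\int_{R-1/2}^Rw_h(t')dt'$ for $R\le t<R+1$. Let $a(R)$ denote the nondecreasing bound on $\|G_R\|_p$ in (A) or (B). Summing over $R$ gives

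$$\|T_h\|_p\le C\int_{|u|\ge1/(2h)}a(2h|u|)K(|u|)du.\tag{6}$$

The right-hand side is finite for all $h$ and tends to zero with $h$. By (5) and Minkowski's inequality,

$$\big|\mathcal E_p(f;\hat f_{\rm WK},n)^{1/p}-(1-\tau_h)\mathcal E_p(f;\hat f_{\rm PR},n)^{1/p}\big|\le\|f\|_\infty^{1/p}\|T_h\|_p+\tau_h\|f\|_p,\tag{7}$$

which proves finiteness. From now on let $m_2(K)<\infty$. In (B) we may then assume $s\ge2$. Under either condition, (6) shows that the right-hand side of (7) is $o(h^2)$.

By self-adjointness of $A_t$,

$$\mathrm E\hat f_{\rm WK}=\int K(|u|)A_{h|u|}f\,du,\qquad\mathrm E\hat f_{\rm PR}=\frac1{1-\tau_h}\int_{|u|<1/h}K(|u|)A_{h|u|}f\,du.\tag{8}$$

For smooth $\psi$, put $q(\theta)=\mathrm{Hess}\,\psi(\theta,\theta)$. By Taylor's formula, $A_t\psi(x)-\psi(x)$ is the mean over $S_xM$ of $\int_0^t(t-t')q(\phi_{t'}\theta)dt'$. This identity extends by density to $H^2(M)$. The flow acts unitarily and strongly continuously on $L^2(\mu)$, so for $\psi\in H^2(M)$,

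$$\|A_t\psi-\psi\|_2\le C\min(t^2,1)\|\psi\|_{H^2},\qquad\lim_{t\to0}\frac{A_t\psi-\psi}{t^2}=\frac{\Delta\psi}{2d}\ \text{ in }L^2.\tag{9}$$

By dominated convergence, each of the two self-adjoint operators in (8) maps such a $\psi$ to

$$\psi+\frac{h^2m_2(K)}{2d}\Delta\psi+o(h^2)\quad\text{in }L^2.\tag{10}$$

If $f$ is nonuniform, some nonconstant eigenfunction $\psi$ of $\Delta$ has $\int f\psi\ne0$. For small $h$, (10) gives $|\int(\mathrm E\hat f_{\rm PR}-f)\psi|\ge ch^2$. Hence $\mathcal E_p(f;\hat f_{\rm PR},n)^{1/p}\ge ch^2$ for all $n$, and (3) follows from (7).

Finally, let $p=2$. Uniformly in $x$,

$$\|N_h(x,\cdot)\|_2^2=\int_{|v|<1}\frac{h^{-2d}K(|v|/h)^2}{|\det d_v\exp_x|}\,dv=h^{-d}\kappa(K)(1+o(1)).$$

The integrated variance of $\hat f_{\rm WK}$ is

$$\frac1n\Big(\int f(x)\|W_h(x,\cdot)\|_2^2dx-\|\mathrm E\hat f_{\rm WK}\|_2^2\Big).$$

Since $\|T_h\|_2\to0$ and $\|\mathrm E\hat f_{\rm WK}\|_2\le\|f\|_2$, it equals

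$$\frac{\kappa(K)}{nh^d}(1+o(1)).\tag{11}$$

The same holds for $\hat f_{\rm PR}$, and this step does not use $m_2(K)<\infty$. Expansion (4) follows from (11) and from (10) with $\psi=f$. ■

The proof of Theorem 2 needs three lemmas. The last assertion of the first one is the classical Riccati argument of Hopf (1948) and Green (1958).

**Lemma 1.** *The zeros of $J(\theta,\cdot)$ are isolated and, for all $\theta$, $R\ge1$ and $\varepsilon>0$,*

$$\big|\{t\in[R,R+1]:J(\theta,t)<\varepsilon\}\big|\le e^{CR}\varepsilon^{1/(d-1)}.$$

*If $x\notin\mathcal C$, then $J(\theta,t)\ge e^{-Ct}$ for $\theta\in S_xM$ and $t\ge1$.*

*Proof:* Put $m=d-1$. In a parallel orthonormal frame normal to $\gamma_\theta$, we have $J=|\det Z|$, where

$$Z''+\mathcal RZ=0,\qquad Z(0)=0,\quad Z'(0)=I,$$

and $\mathcal R$ is the symmetric curvature matrix.

Consider any $m\times m$ solution $Y$ of this differential equation such that $Y^TY'$ is symmetric and the $2m\times m$ matrix $(Y;Y')$ has rank $m$. Both properties are preserved in time. If $Y(t_0)u=0$, then $\langle Y'(t_0)u,Y(t_0)v\rangle=0$ for every $v$. Thus $Y'(t_0)$ maps the null space of $Y(t_0)$ injectively into the orthogonal complement of its range. In a basis adapted to this null space we obtain

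$$\det Y(t)=(t-t_0)^j(c_0+o(1)),\qquad c_0\ne0,\quad j=\dim\ker Y(t_0)\le m.$$

In particular, the zeros are isolated.

Now require $(Y(0);Y'(0))$ to have orthonormal columns. These initial data, together with the geodesic and the frame, form a compact set. Hence, uniformly on this set and on $[0,1]$, the function $g=\det Y$ satisfies $\max_{0\le j\le m}|g^{(j)}|\ge2c$ and has bounded derivatives up to order $m+1$. Split $[0,1]$ into a bounded number of intervals, on each of which $|g^{(j)}|\ge c$ for some $j\le m$. For $j\ge1$, the set $\{|g|<\varepsilon\}$ has measure at most $C(\varepsilon/c)^{1/j}$ in such an interval, by the van der Corput sublevel estimate (Carbery, Christ, and Wright, 1999, Section 2). For $j=0$ it is empty if $\varepsilon\le c$. So its measure in $[0,1]$ is at most $C\varepsilon^{1/m}$ for all $\varepsilon>0$.

By Gronwall's inequality, the singular values of $(Z(R);Z'(R))$ are at least $e^{-CR}$. Orthonormalising its columns gives $Z(R+t)=Y(t)Q$, with $Y$ in the above family and $|\det Q|\ge e^{-CR}$. The first bound follows.

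If $x\notin\mathcal C$, then $U=Z'Z^{-1}$ is symmetric and solves $U'+U^2+\mathcal R=0$ on $(0,\infty)$. So $u=\mathrm{tr}\,U/m$ satisfies $u'+u^2\le k^2$, where $k^2$ bounds the absolute curvature. If $u<-k$ at some time, then $u$ tends to $-\infty$ in finite time, which is impossible. Hence $(\log J)'=mu\ge-mk$. We conclude by using $J(\theta,1)\ge c$. ■

We will use the inverse function theorem in the following form.

(IF) Let $F$ be a map between Euclidean spaces of equal dimension. Suppose that the singular values of $DF(z)$ are at least $s$, and that $\|D^2F\|\le L$ on the closed ball $\bar B(z,2b)$, where $0<b\le s/(8L)$. Then $F$ is injective on this ball. Moreover, any $C^1$ map $P$ with $\|DP-DF\|\le s/4$ on $\bar B(z,b)$ has an invertible derivative there, and takes there every value within distance $sb/2$ of $P(z)$.

Indeed, both derivatives stay within $s/2$ of $DF(z)$, so the contraction principle applies.

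Consider the map

$$\Psi:SM\times(0,\infty)\to M\times M,\qquad\Psi(\theta,t)=(\gamma_\theta(0),\gamma_\theta(t)),$$

and the maps $\Psi_x(\theta,t)=\gamma_\theta(t)$ on $S_xM\times(0,\infty)$. All have Jacobian $J$. We work in fixed finite atlases, identifying $S_xM$ isometrically with the unit sphere of $\mathbb R^d$. Since $SM$ is compact, Gronwall's inequality bounds the derivatives of these maps up to any fixed order by $L=e^{CR}$ for $t\le R+2$, with $C$ depending on the order. After increasing $C$, we may also assume on this set that $J$ is $L$-Lipschitz, and that the singular values of $D\Psi$ and $D\Psi_x$ are at least $J/L$.

The next lemma uses local polynomial approximation in the manner of Yomdin (1987).

**Lemma 2.** *For every $\delta>0$ there is a $C$ such that, for all $x,y$, $R\ge1$ and $0<\varepsilon\le1$, at most $e^{CR}\varepsilon^{-\delta}$ pairs $(\theta,t)\in S_xM\times[R,R+1]$ satisfy $\gamma_\theta(t)=y$ and $J(\theta,t)\ge\varepsilon$.*

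*Proof:* Fix an integer $k\ge3$ with $2d/k\le\delta$, and let $L=e^{CR}$ be as above for derivatives up to order $k+1$. Put

$$s=\varepsilon/L,\qquad b=\varepsilon/(8L^2),\qquad a=\varepsilon^{2/k}L^{-2}\ge8b.$$

Cover $S_xM\times[R,R+1]$ by $O(a^{-d})$ coordinate cubes of side $a$. For $C$ large, $F=\Psi_x$ maps each doubled cube into a single chart. On the doubled cube, the Taylor polynomial $P$ of $F$ of degree $k$ satisfies

$$|F-P|+\|DF-DP\|\le C_kLa^k=C_k\varepsilon^2L^{1-2k}\le sb/2,$$

again for $C$ large.

By (IF), the points $z$ to be counted in one cube are more than $2b$ apart, and each ball $\bar B(z,b)$ contains a solution of $P=y$ at which $DP$ is invertible. These solutions are distinct. By Bézout's theorem there are at most $k^d$ of them. The total count is therefore $O(a^{-d})=O(L^{2d}\varepsilon^{-2d/k})$. ■

Let $G_R^*$ be defined as $G_R$, but with $t\in[R-1/2,R+3/2]$. For a function $F$ on $M\times M$, write

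$$\langle F\rangle_\eta(x,y)=\eta^{-2d}\int_{B(x,\eta)}\int_{B(y,\eta)}F(x',y')\,dy'dx'.$$

The logarithm in the next lemma has the same origin as the one in Córdoba's (1977) planar Kakeya estimate.

**Lemma 3.** *On every $M$, uniformly in $R\ge1$ and $0<\eta\le1/4$,*

$$\|\langle G_R^*\rangle_\eta\|_2^2\le\begin{cases}C\log(1/\eta),&d=2,\\ C\eta^{2-d},&d\ge3.\end{cases}$$

*Proof:* Define $\mathcal X:L^2(M)\to L^2(\mu)$ by $\mathcal X\psi(\theta)=\int_0^{1/2}\psi(\gamma_\theta(t))dt$. Let $\Phi_s$ be the unitary operator of composition with $\phi_s$. By invariance of $\mu$,

$$\langle\Phi_s\mathcal X\psi,\mathcal X\chi\rangle=\int_{\mathbb R}\big(\tfrac12-|t-s|\big)_+\int_{SM}\chi(\gamma_\theta(0))\,\psi(\gamma_\theta(t))\,d\mu\,dt.$$

So the integral kernel $Q_s$ of $\mathcal X^*\Phi_s\mathcal X$ is the density of the image of $(\frac12-|t-s|)_+d\mu\,dt$ under $(\theta,t)\mapsto(\gamma_\theta(0),\gamma_\theta(t))$. It follows that

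$$G_R^*\le4\sum_{j=0}^3Q_{R-1/4+j/2},\qquad Q_0(x,y)\le C\,\mathrm{dist}(x,y)^{1-d}.$$

The second inequality holds because $Q_0$ involves only geodesics of length at most $1/2$.

Let $S\psi(x)=\eta^{-d}\int_{B(x,\eta)}\psi$. This is a self-adjoint Hilbert–Schmidt operator. With $E=\mathcal XS$, the integral kernel of $E^*\Phi_sE$ is $\langle Q_s\rangle_\eta$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt inner product gives

$$\|\langle Q_s\rangle_\eta\|_2^2=\mathrm{tr}\big(\Phi_s^*EE^*\Phi_s\,EE^*\big)\le\|EE^*\|_{\rm HS}^2=\|E^*E\|_{\rm HS}^2=\|\langle Q_0\rangle_\eta\|_2^2.$$

Finally, $\langle Q_0\rangle_\eta(x,y)\le C(\eta+\mathrm{dist}(x,y))^{1-d}$. Its squared norm is at most $C\int_0^{\mathrm{diam}M}(\eta+t)^{2-2d}t^{d-1}dt$, which has the stated order. ■

**Proof of Theorem 2:** For $0<\varepsilon\le1$, split $G_R=G_R^{\ge\varepsilon}+G_R^{<\varepsilon}$ according to the value of $J$.

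(a) By Lemma 2,

$$G_R^{\ge\varepsilon}\le e^{CR}\varepsilon^{-1-\delta}.\tag{12}$$

If $x\notin\mathcal C$, Lemma 1 shows that $G_R^{<\varepsilon}(x,\cdot)=0$ for $\varepsilon=e^{-C(R+1)}$. This proves the second assertion.

Let $p<d/(d-1)$, and choose $\delta>0$ so small that

$$\beta=\frac1p\Big(\frac1{d-1}-(p-1)(1+\delta)\Big)>0.$$

Consider the part of $G_R(x,\cdot)$ with $\varepsilon/2\le J<\varepsilon$. Its supremum is at most $e^{CR}\varepsilon^{-1-\delta}$ by (12). Its integral is at most $e^{CR}\varepsilon^{1/(d-1)}$ by the area formula and Lemma 1. Its $L^p$ norm is therefore at most $e^{CR}\varepsilon^\beta$. Summing over dyadic ranges,

$$\sup_x\|G_R^{<\varepsilon}(x,\cdot)\|_p\le e^{CR}\varepsilon^\beta.\tag{13}$$

The first assertion follows from (12) and (13) with $\varepsilon=1$.

(b) Fix $(x,y)$, and let $z=(\theta,t)$ contribute to $G_R^{\ge\varepsilon}(x,y)$. Apply (IF) with $P=F=\Psi$ and $s=\varepsilon/L$. It gives a ball about $z$, of radius $c\varepsilon L^{-2}$, on which $\Psi$ is injective, $0<J\le2J(z)$, and $t\in[R-1/2,R+3/2]$. The image of the concentric open ball of half that radius contains $B(x,\eta)\times B(y,\eta)$, where $\eta=c'\varepsilon^2L^{-3}\le1/4$.

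By injectivity, the smaller balls belonging to distinct points $z$ are disjoint. Hence $G_R^*\ge\frac12G_R^{\ge\varepsilon}(x,y)$ throughout $B(x,\eta)\times B(y,\eta)$, and so $G_R^{\ge\varepsilon}\le C\langle G_R^*\rangle_\eta$. For $d=2$, Lemma 3 now gives

$$\|G_R^{\ge\varepsilon}\|_2^2\le C\big(R+\log(1/\varepsilon)\big).$$

Take $\varepsilon=e^{-C'R}$ with $C'$ large. For $p<2$, the remaining part $G_R^{<\varepsilon}$ has bounded $L^p$ norm by (13). If $\mathcal C$ is empty, it vanishes by Lemma 1. Both assertions follow.

(c) We use a bounded distortion argument, of a type familiar in hyperbolic dynamics. In nonpositive curvature, two distinct points $\tilde x,\tilde y$ of the universal cover are joined by a unique geodesic. Write $\ell$ for its length and $J(\tilde x,\tilde y)$ for its Jacobian. This function is symmetric: by constancy of the Wronskian, reversing the geodesic transposes $Z(\ell)$. We claim that, for $\ell\ge1/2$,

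$$|\nabla_{\tilde y}\log J(\tilde x,\tilde y)|\le C\ell^2,\tag{14}$$

and that $C\ell^2$ can be replaced by $C$ in negative or zero curvature. In zero curvature this is clear, as $J=\ell^{d-1}$.

Let $U$ be the Hessian of the distance from $\tilde x$. Along geodesics from $\tilde x$,

$$\nabla_tU+U^2+\mathcal R=0,\qquad\partial_t\log J=\mathrm{tr}\,U,$$

and Hessian comparison gives $0\le U\le C$ for $t\ge1/4$. This bounds the radial derivative in (14).

For a tangential derivative, vary the initial direction of the geodesic with a parameter $s$. Let $Y$ be the resulting normal Jacobi field, scaled so that $|Y(\ell)|=1$, and put $V=\nabla_sU$. Differentiate the Riccati equation in $s$. The derivative of $\mathcal R$ is $O(|Y|+|\nabla_tY|)$, and commuting $\nabla_s$ with $\nabla_t$ produces a term $O(|Y||U|)$. Since $\nabla_tY=UY$, we obtain

$$|\nabla_tV+UV+VU|\le C|Y|,\qquad t\ge1/4.$$

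At $t=1/4$, compactness of $M$ gives $|V|+|\partial_s\log J|\le C|Y(1/4)|$. As $U\ge0$, we have $\langle V,UV+VU\rangle\ge0$. Therefore $|V(t)|\le C|Y(1/4)|+C\int_{1/4}^t|Y|$. Integrating $\partial_t\partial_s\log J=\mathrm{tr}\,V$, we find at $t=\ell$ that

$$|\partial_s\log J|\le C\ell\,|Y(1/4)|+C\int_{1/4}^\ell(\ell-t)|Y(t)|dt.$$

Since $U\ge0$, we have $|Y|\le1$ on $[0,\ell]$, which proves (14). If the curvature is at most $-k^2<0$, then $U\ge k$ on normal vectors. In that case $|Y(t)|\le e^{-k(\ell-t)}$, and the right-hand side is bounded. The claim is proved.

Now $G_R(x,y)$ is the sum of $1/J(\tilde x,\tilde y)$ over the lifts $\tilde y$ of $y$ whose distance from a fixed lift $\tilde x$ of $x$ lies in $[R,R+1)$. Take $\eta=1/(4R^2)$ in general, and $\eta=1/4$ in negative or zero curvature. By the claim and symmetry, moving $x$ and $y$ by less than $\eta$ changes each term by a bounded factor, and each length by less than $1/2$. Thus $G_R\le C\langle G_R^*\rangle_\eta$.

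For $\eta=1/4$ this is at most $C\|G_R^*\|_1=2C\mu(SM)$. For $\eta=1/(4R^2)$ and $d\ge3$, Lemma 3 gives $\|G_R\|_2\le CR^{d-2}$.

(d) Fix $x$, and let $\mathfrak a\subset T_xM$ be tangent to a maximal flat, so that $\dim\mathfrak a=\nu$. The restriction of $\exp_x$ to $\mathfrak a$ is an isometric immersion, periodic with respect to the lattice $\Gamma=\{H\in\mathfrak a:\exp_xH=x\}$. Let $\alpha$ run over the positive restricted roots, with multiplicities $n_\alpha$. Then $\sum n_\alpha=d-\nu$.

For $\psi\ge0$, let $\bar\psi(H)$ be the mean of $\psi$ over the orbit of $\exp_xH$ under the isotropy group of $x$. The polar integration formulas (Helgason, 1984, Chapter I, Section 5) state that

$$\int_{T_xM}\psi(\exp_xv)dv=c_1\int_{\mathfrak a}\bar\psi(H)\prod_\alpha|\alpha(H)|^{n_\alpha}dH,\qquad\int_M\psi=c_2\int_{\mathfrak a/\Gamma}\bar\psi D,\tag{15}$$

where $D(H)=\prod_\alpha|\sin\alpha(H)|^{n_\alpha}$.

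We may assume $p>1$; let $p'$ be the conjugate exponent. The shell $R\le|H|<R+1$ meets $O(R^{\nu-1})$ fundamental cells of $\Gamma$. On this shell, $|H|^{1-d}\prod|\alpha(H)|^{n_\alpha}\le CR^{1-\nu}$. By (15) and the inequalities of Hölder and Jensen,

$$\int_M\psi(y)G_R(x,y)dy\le C\int_{\mathfrak a/\Gamma}\bar\psi\le C\|\psi\|_{p'}\Big(\int_{\mathfrak a/\Gamma}D^{1-p}\Big)^{1/p}.$$

By duality and homogeneity, it remains to show that the last integral is finite.

Put $u_\alpha=\alpha/|\alpha|$ and $c_\alpha=\nu n_\alpha/(d-\nu)$. The symmetric operator $\sum c_\alpha u_\alpha\otimes u_\alpha$ has trace $\nu$ and commutes with the Weyl group, which acts irreducibly. It is therefore the identity. Under this condition, the Brascamp–Lieb inequality in the form of Ball (1989) states that

$$\int_{\mathfrak a}\prod_\alpha g_\alpha(\langle u_\alpha,H\rangle)^{c_\alpha}dH\le\prod_\alpha\Big(\int_{\mathbb R}g_\alpha\Big)^{c_\alpha}\quad\text{for }g_\alpha\ge0.$$

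Take $g_\alpha(t)=|\sin(|\alpha|t)|^{-(p-1)(d-\nu)/\nu}$ on a large bounded interval, and zero elsewhere. The integrand on the left then equals $D^{1-p}$ on a fundamental cell. Each $g_\alpha$ is integrable because $p<d/(d-\nu)$. ■

**Proof of Theorem 3:** Suppose that $J(\theta_0,t_0)=0$ with $t_0>0$. By the index theorem (do Carmo, 1992, Chapter 11), the index form of $\gamma_{\theta_0}$ on $[0,t_0+1]$ is negative on some field vanishing at both endpoints. By continuity, this remains true for all $\theta$ near $\theta_0$ in $SM$. By the same theorem, each such $\theta$ has a conjugate time $t_\theta>0$. In particular, $\mathcal C$ is open.

Let $x$ be the base point of $\theta_0$. The terms in (2) are nonnegative, so the area formula yields

$$\int_MW_h(x,y)^2dy\ge\int_M\sum_{\gamma_\theta(t)=y}\frac{w_h(t)^2}{J(\theta,t)^2}\,dy=\int_{S_xM}\int_0^\infty\frac{w_h(t)^2}{J(\theta,t)}\,dt\,d\theta.$$

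Near $t_\theta$, the function $w_h$ is bounded below and $J(\theta,t)\le C|t-t_\theta|$. The inner integral is thus infinite on a nonempty open set of directions. Since $\hat f_{\rm WK}\ge W_h(X_i,\cdot)/n$ and $f$ is bounded, the integrated squared error is infinite whenever $X_i\in\mathcal C$.

If $x\notin\mathcal C$ and $K$ is light-tailed, the summation leading to (6), applied to the second bound of Theorem 2(a), shows that $T_h(x,\cdot)$ is bounded. So is $N_h$, and the last assertion follows. ■

**Proof of Theorem 4:** Assume (i). For light-tailed $K$, Theorem 2(a) gives condition (A) with $p=2$. For $d=2$, Theorem 2(b) gives condition (B) with $p=2$ and $s=1/2$. In both cases Theorem 1 yields (iii) and (4).

Clearly (iii) implies (ii). If (i) fails, then $\mathcal C$ is open and nonempty. It has positive probability under any density that is positive almost everywhere, so (ii) fails by Theorem 3.

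The final assertion follows from Theorem 2(c) and Theorem 1. ■

**Proof of Theorem 5:** Part (a) follows from Theorem 1 and Theorem 2(a),(b). The assertions in (b) for $p<d/(d-\nu)$ follow from Theorem 2(d) and Theorem 1 with $s=0$.

Put $p_0=d/(d-\nu)$. As $M$ has finite volume, it remains to show that $W_h(x,\cdot)\notin L^{p_0}$ for every $x$. The lattice $\Gamma$ is not contained in a finite union of hyperplanes, so it has an element $H_0$ at which no root vanishes. If $H\in\mathfrak a$ and $|H-H_0|<\varepsilon$, then $\exp_xH$ and its whole isotropy orbit lie in $B(x,\varepsilon)$. The first formula in (15) and the positivity of $K$ give

$$\int_{B(x,\varepsilon)}W_h(x,y)dy\ge c\varepsilon^\nu$$

for small $\varepsilon$, with $c$ depending on $h$. If $W_h(x,\cdot)$ belonged to $L^{p_0}$, Hölder's inequality would bound the same integral by

$$\|W_h(x,\cdot)1_{B(x,\varepsilon)}\|_{p_0}\,\mathrm{vol}\big(B(x,\varepsilon)\big)^{\nu/d}=o(\varepsilon^\nu),$$

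a contradiction. ■

**Proof of Theorem 6:** By Theorem 2(b),(c), condition (B) holds with $p=2$ and $s=1/2$. Hence the MISE is finite, and both integrated variances are given by (11). From (8),

$$\frac{f-\mathrm E\hat f_{\rm WK}}h=b_d\int_0^\infty\frac{t^{d-1}}{(h^2+t^2)^{(d+1)/2}}\,(f-A_tf)\,dt.$$

The weight in the integral increases to $t^{-2}$ as $h\downarrow0$. By (9) and dominated convergence, the right-hand side tends to $\mathcal L_\infty f$ in $L^2$. For $\hat f_{\rm PR}$, the integral is restricted to $(0,r)$ and divided by $1-\tau_h$, so the limit is $\mathcal L_rf$. This proves both expansions.

Suppose that the curvature is constant, so that $J$ depends only on $t$. Let $\Delta\psi=-\lambda\psi$ with $\lambda>0$. On the universal cover, the spherical mean of the lift of $\psi$ about any point is a radial eigenfunction. Hence $A_t\psi=a_\lambda(t)\psi$, where $a_\lambda$ is the solution of

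$$a''+(J'/J)a'+\lambda a=0$$

that is regular at zero and has $a_\lambda(0)=1$. We have $|a_\lambda|\le1$ because $A_t$ is a contraction, and the equation shows that $a_\lambda$ is not identically one on any interval. Thus

$$0<\int_0^r\frac{1-a_\lambda(t)}{t^2}\,dt<\int_0^\infty\frac{1-a_\lambda(t)}{t^2}\,dt.$$

Expanding $f$ in an orthonormal basis of eigenfunctions completes the proof. ■
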